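# On the number of inequalities that make Quantified Integer Programming hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many inequalities are needed to make Unbounded Quantified Integer Programming (UQIP) hard, when coefficients are written in binary. First, we show that UQIP is **PSPACE-complete** with three inequalities, whereas it is in **P** with two. Secondly, we decide instances with three inequalities and $k$ quantifier blocks in time $4^k$ times a polynomial, and we exclude a dependence of $2^{o(k)}$ under the Exponential Time Hypothesis. Thirdly, we show that four inequalities reach level $\ell$ of the polynomial hierarchy with $\ell+16$ blocks, and that six reach it with $\ell+2$ blocks. Finally, we show that two inequalities are already **PSPACE-hard** if the quantifier string may bound the universal variables.

## 1 Introduction

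This paper studies quantified integer programs with a constant number of constraints. A UQIP, as defined by Wojciechowski et al. (2016), is a sentence

$$\exists \mathbf{x}_1\,\forall \mathbf{y}_1\ldots\exists \mathbf{x}_n\,\forall \mathbf{y}_n\quad \mathbf{A}\cdot\mathbf{x}+\mathbf{M}\cdot\mathbf{y}\le\mathbf{b}$$

in which all variables range over $\mathbb Z$. In a QIP, the quantifier string restricts each universal variable to an interval. In a partially bounded QIP (PQIP), it restricts each universal variable to $\mathbb N$. We write UQIP($m$) for the UQIPs with at most $m$ inequalities. All numbers are in binary. A bound on a variable of a UQIP has to be written as an inequality, so $m$ counts every constraint of the instance.

Such a sentence describes a game in which an existential and a universal player take turns adding lattice vectors to the vector of slacks. The existential player wins if the result is non-negative. Standard reductions spend inequalities on each Boolean variable and each clause. Three inequalities are too few even to give two variables explicit upper and lower bounds. We show that quantifier alternation can supply the bounds instead.

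Our results are the following. By *level $\ell$* of the polynomial hierarchy (**PH**) we mean $\Sigma^P_\ell$ for odd $\ell$ and $\Pi^P_\ell$ for even $\ell$.

1. UQIP(3) is **PSPACE-complete**, and UQIP(2) is in **P**.
2. UQIP(3) with $k$ quantifier blocks can be decided in time $4^k\cdot\mathrm{poly}$. Time $2^{o(k)}\cdot\mathrm{poly}$ is impossible under the Exponential Time Hypothesis (ETH).
3. UQIP(4) with $\ell+16$ blocks is hard for level $\ell$. For fixed $m\ge6$, UQIP($m$) with $\ell+2$ blocks, the innermost existential, is complete for level $\ell$.
4. QIP and PQIP are **PSPACE-hard** with two inequalities, not counting the bounds in the quantifier string. With one inequality they are in **P**.

Thus, if $\mathbf P\ne\mathbf{NP}$, UQIP becomes intractable at exactly three inequalities. It becomes intractable for some fixed number of blocks at exactly four.

Section 2 reviews earlier work. Section 3 restates UQIP in terms of lattices, and Section 4 gives the algorithms. Section 5 contains the main construction. The bounded variants are treated in Section 6 and the **PH** in Section 7. Section 8 lists the questions that remain.

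## 2 Motivation and Related Work

Wojciechowski et al. (2016) prove that QIP over polytopes is **PSPACE-complete** and that QIPs with limited alternation are hard for the levels of the **PH**. They observe that the latter bounds extend to UQIP and PQIP. Their reductions use one inequality per clause, and we ask how far this number can be lowered. They also state that UQIP captures Presburger Arithmetic. That argument expresses a disjunction through a fixed large coefficient, which is not valid for unbounded terms, and we do not use it. Chistikov and Haase (2017) show that, with arbitrarily many inequalities, the problem with $k$ blocks is complete for the $k$th level of the **PH**.

For a fixed number of variables, integer programming is in **P** (Lenstra, 1983). So is the problem of deciding $\forall\mathbf y\,\exists\mathbf x\ \mathbf A\cdot\mathbf x+\mathbf M\cdot\mathbf y\le\mathbf b$ (Kannan, 1990; Eisenbrand and Shmonin, 2008). Bach et al. (2023) give a pseudopolynomial algorithm for such sentences with a fixed number of rows.

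The closest lower bounds are those of Nguyen and Pak (2017). They show that $\exists\forall\exists$ integer programming is **NP-complete** for 24 inequalities, with the outer variables further restricted to an interval and a triangle. They reach level $\ell$ with $\ell+2$ blocks and a Boolean combination of at most $10\ell$ inequalities. Section 7 adapts their encoding of arithmetic progressions by continued fractions. It obtains every level with a conjunction of six inequalities, or of four when combined with Section 5. We know of no earlier **PSPACE-hardness** result for UQIP with any fixed number of inequalities.

Several of our ingredients are classical. The function $F_0$ below is the group relaxation of Gomory (1969). Its optimal solutions form a tile, which in the plane is L-shaped (Wong and Coppersmith, 1974). Such a tile has at most two outer corners in the plane, but may have arbitrarily many in space. The same contrast is known between numerical semigroups with three and with four generators (Fröberg et al., 1987). The hardness of alternating subset sum is also known (see Travers, 2006). The new step is to nest tiles at different scales so that each alternation becomes a choice among the corners of one tile.

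## 3 UQIP Over Chains of Lattices

From now on we write vectors in plain type and compare them componentwise. Let $[T]=\{0,\ldots,T-1\}$. An innermost universal block either has only zero coefficients or makes the UQIP false, so we assume that the innermost block is existential. We number the $k$ blocks $0,\ldots,k-1$ from the inside. The even blocks are then existential.

Let $L_0\subseteq\cdots\subseteq L_{k-1}$ be full-rank sublattices of $\mathbb Z^d$. Let $s,w\in\mathbb Z^d$ with $w$ positive, and let $\theta\in\mathbb Z$. Consider the sentence

$$Q\,y_{k-1}\in L_{k-1}\ \ldots\ \forall y_1\in L_1\ \exists y_0\in L_0\qquad s+\sum_j y_j\ge0,\quad w\cdot\Big(s+\sum_j y_j\Big)\le\theta. \tag{1}$$

Writing each $y_j$ in a basis of $L_j$ turns (1) into a UQIP($d+1$). Define

$$F_0(s)=\min\{w\cdot t: t\in(s+L_0)\cap\mathbb N^d\}.$$

For $j\ge1$, let $F_j(s)$ be the maximum ($j$ odd) or minimum ($j$ even) of $F_{j-1}$ on $s+L_j$. Then (1) holds if and only if $F_{k-1}(s)\le\theta$.

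**Lemma 3.1** *Fix $m$. In polynomial time, a UQIP($m$) with $k$ blocks can be either decided or transformed into an equivalent sentence (1) with $k$ blocks and $1\le d\le m-1$.*

The proof is in Appendix A. Only our upper bounds use this lemma.

**Corollary 3.1** *For fixed $m$, UQIP($m$) is in **PSPACE**. If $k\ge3$ is also fixed, then it is in level $k-2$ of the **PH**.*

**Proof:** Let $N$ be the index of $L_0$ in $\mathbb Z^d$. Since $N\mathbb Z^d\subseteq L_0$, the coefficients of $y_j$ in a basis of $L_j$ may be restricted to $[N]$ for $j\ge1$. The two innermost blocks form a $\forall\exists$ sentence in a fixed number of variables, which can be decided in polynomial time. □

We describe the functions $F_j$ by envelopes. Let $P$ be a non-empty union of cosets of a full-rank lattice, and let $h:P\to\mathbb Z$ be bounded. Put

$$E^-[P,h](s)=\min\{h(p)+w\cdot(s-p):p\in P,\ p\le s\},$$
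$$E^+[P,h](s)=\max\{h(p)+w\cdot(s-p):p\in P,\ p\ge s\}.$$

For example, $F_0=E^-[L_0,0]$. The definitions give

$$E^-[P,h](s)\ge E^-[P,h](c)+w\cdot(s-c)\quad\text{if } s\le c, \tag{2}$$
$$E^+[P,h](s)=-E^-[-P,\tilde h](-s),\quad\text{where }\tilde h(p)=-h(-p). \tag{3}$$

## 4 Upper bounds for the unbounded variant

### 4.1 Complexity of UQIP(2)

**Theorem 4.1** *UQIP(2) is in **P**.*

**Proof:** By Lemma 3.1, we may take $d=1$ and $L_j=N_j\mathbb Z$. By induction, $F_j(s)=\gamma_j+w\cdot(s\bmod N_j)$. Here $\gamma_0=0$, and $\gamma_j-\gamma_{j-1}$ is $w(N_{j-1}-N_j)$ for odd $j$ and $0$ for even $j$. □

### 4.2 An algorithm for UQIP(3)

**Theorem 4.2** *UQIP(3) with $k$ blocks can be decided in time $4^k$ times a polynomial in the input size.*

**Proof:** We may take $d=2$. Let $N$ be the index of $L_0$. We compute a representation $F_j=E^-[P_j,h_j]$ for even $j$ and $F_j=E^+[P_j,h_j]$ for odd $j$. The set $P_j$ will consist of at most $2^j$ cosets of $L_j$, with $h_j$ constant on each. By (3), it suffices to describe the step from an even $j$ to $j+1$. Let $P_j$ have $\nu$ cosets.

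Order $P_j$ by increasing $h_j(p)-w\cdot p$, breaking ties lexicographically. This order is invariant under $L_j$. The *region* of $p$ is the set of all $s$ such that $p$ is the first point of $P_j$ below $s$. The regions partition $\mathbb Z^2$. The region of $p$ is downward closed in $p+\mathbb N^2$. It is finite, because $p+(N,0)$ and $p+(0,N)$ precede $p$.

Let $C$ be the set of maximal points of the regions. Since $F_j(s)-w\cdot s$ is constant on each region, (2) gives $F_j=E^+[C,F_j]$. We can therefore take

$$P_{j+1}=C+L_{j+1},\qquad h_{j+1}(p)=\max\{F_j(c):c\in C\cap(p+L_{j+1})\}.$$

We now count $C$. An *inner corner* of the region of $p$ is a minimal point $s$ of its complement in $p+\mathbb N^2$ such that $s\ge p+(1,1)$. A region with $r\ge1$ maximal points has $r-1$ inner corners.

Below an inner corner $s$ lies some $p'\in P_j$ that precedes $p$. By minimality, $s$ is the componentwise maximum of $p$ and $p'$, so $s=p'$. Moreover, $s$ determines $p$, because $s-(1,1)$ lies in the region of $p$. Modulo $L_j$, there are thus at most $\nu$ inner corners and at most $2\nu$ points of $C$.

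The region containing a given point is found by solving $O(\nu)$ integer programs in two variables. Binary search traces a region with $O(1+\log N)$ such tests per maximal point. Coset representatives can be kept in $[N]^2$, and all values of $h_j$ are values of $F_0$. Hence the step takes time $\nu^2\cdot\mathrm{poly}$. □

## 5 Lower bounds for the unbounded variant

We simulate sentences of the form

$$Q_1x_1\in[T_1]\ \ldots\ Q_rx_r\in[T_r]\qquad\sum_i a_ix_i=t, \tag{4}$$

where the quantifiers alternate, $Q_r=\exists$, and all numbers are integers in binary.

**Theorem 5.1** *Given a sentence (4), one can construct in polynomial time:*

*(a) an equivalent UQIP(3) with $O(r+\log(2+|t|+\sum_i|a_i|))$ blocks, if every $T_i=2$;*

*(b) an equivalent UQIP(4) with $r+2$ blocks, if every $T_i$ is odd.*

We prove both parts together, using the following data.

| Case | $d$ | $\Gamma$ | $u$ | $v$ | $e$ | $\varphi(x)$ |
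|---|---|---|---|---|---|---|
| (a) | 2 | $\{x\in\mathbb Z^2:x_1\equiv x_2 \bmod 2\}$ | $(1,1)$ | $(1,-1)$ | $(1,0)$ | $(x_1-x_2)/2$ |
| (b) | 3 | $\mathbb Z^3$ | $(1,3,1)$ | $(-1,0,1)$ | $(0,0,1)$ | $x_2+x_3$ |

In both cases $\varphi:\Gamma\to\mathbb Z$ is linear, $v\in\Gamma$, $u\cdot v=0$, $e\cdot v=\varphi(v)=1$, and $0\le e\le u$.

### 5.1 Tiles

Call $u\cdot x$ the *weight* of $x$. For a full-rank lattice $M\subseteq\mathbb Z^d$, let $\rho(M)$ be the least number such that every coset of $M$ contains a point of $\mathbb N^d$ of weight at most $\rho(M)$.

A full-rank lattice $R\subseteq\Gamma$ is a *$T$-lattice* if it has the following two properties.

1. Every coset of $R$ in $\mathbb Z^d$ has a unique lightest point in $\mathbb N^d$. These points form the *tile* $D$.
2. The heaviest points of $D$ are exactly $c+iv$, $i\in[T]$, for some $c$.

For an integer $\lambda\ge1$ and $r\in[\lambda]^d$, a point $\lambda t+r$ is non-negative exactly when $t$ is. Hence the cosets of $\lambda R$ also have unique lightest points, and these form $D_\lambda=\lambda D+[\lambda]^d$. In particular,

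$$\rho(\lambda R)=\lambda\,u\cdot c+(\lambda-1)\|u\|_1 .$$

**Lemma 5.1** *(a) For $\beta\in\{5,7\}$, the lattice $\Lambda_\beta=\langle(3,-1),(-1,\beta)\rangle$ is a 2-lattice. The indices of $\Lambda_5$ and $\Lambda_7$ in $\Gamma$ are 7 and 10, and $\varphi(\Lambda_7)=2\mathbb Z$.*

*(b) For $T\ge1$, the lattice $\Omega_T=\langle(1,1,-1),(3T,0,0),(1,T,0)\rangle$ is a $T$-lattice of index $3T^2$, and $\varphi(\Omega_T)=T\mathbb Z$.*

*Each of these $T$-lattices $R$ satisfies $\rho(\lambda R)\le7T\lambda$.*

**Proof:** The indices and images are read off from the generators. To identify the tile, it suffices to give a set $D\subseteq\mathbb N^d$ of size $[\mathbb Z^d:R]$ such that every other point of $\mathbb N^d$ has a lighter non-negative point in its coset.

(a) Let $D=([3]\times[\beta])\setminus\{(2,\beta-1)\}$, which has size $3\beta-1$. Any other non-negative point can be made lighter by subtracting one of the lattice vectors $(3,-1)$, $(-1,\beta)$ and $(2,\beta-1)$. The heaviest points of $D$ are $c=(1,\beta-1)$ and $c+v$.

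(b) A point with $x_1,x_2\ge1$ is made lighter by subtracting $(1,1,-1)$. The remaining points of $\mathbb N^3$ correspond bijectively to the pairs $(X,Y)=(x_1+x_3,x_2+x_3)\in\mathbb N^2$. In these coordinates, the weight is $\max(X,3Y-2X)$ and the lattice is $\langle(3T,0),(1,T)\rangle$.

Let $D$ correspond to $[3T]\times[T]$. Every other pair has a lighter equivalent:

- if $Y\ge T$ and $X\ge1$, take $(X-1,Y-T)$;
- if $Y\ge T$ and $X=0$, take $(3T-1,Y-T)$;
- if $Y<T$ and $X\ge3T$, take $(X-3T,Y)$.

On $D$ we have $3Y-2X\le3T-3$. So its heaviest points are those with $X=3T-1$, namely $(3T-1,0,0)+iv$ for $i\in[T]$.

Finally, $u\cdot c+\|u\|_1$ is at most $9$ in (a) and equals $3T+4$ in (b). □

### 5.2 The effect of one alternation

Let $H\ge1$ be an integer and put $w=3Hu+e$, so that $w\cdot v=1$. The next lemma shows that a quantifier over an infinite lattice can act as a choice among $T$ values.

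**Lemma 5.2** *Let $R$ be a $T$-lattice and $M=\lambda R$. Let $L'\subseteq M'$ be full-rank lattices with*

$$M'=M+[T]\lambda v+L',\qquad\rho(M')<\lambda,\qquad\rho(M)\le H.$$

*Let $h:M\to\mathbb Z$ satisfy $0\le h(p)+i\lambda\le H$ for all $p\in M$ and $i\in[T]$. For $p'\in M'$, let $h^+(p')$ and $h^-(p')$ be the maximum and minimum of*

$$\{h(p)+i\lambda:\ p\in M,\ i\in[T],\ p+i\lambda v\in p'+L'\}.$$

*Put $c^+=\lambda c+(\lambda-1)(1,\ldots,1)$ and $c^-=-c^+-(T-1)\lambda v$. Then, for all $s\in\mathbb Z^d$,*

$$\max_{y\in L'}E^-[M,h](s+c^++y)=E^+[M',h^+](s)+w\cdot c^+, \tag{5}$$
$$\min_{y\in L'}E^+[M,h](s+c^-+y)=E^-[M',h^-](s)+w\cdot c^-. \tag{6}$$

**Proof:** For $t\in D_\lambda$, we have $0\le e\cdot t\le u\cdot t\le H$. Any other non-negative point $\hat t$ in the coset of $t$ is heavier, so $w\cdot\hat t\ge3H(u\cdot t+1)\ge w\cdot t+2H$. The values of $h$ differ by at most $H$. Therefore,

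$$E^-[M,h](p+t)=h(p)+w\cdot t\qquad(p\in M,\ t\in D_\lambda). \tag{7}$$

Let $c_i=c^++i\lambda v\in D_\lambda$, and fix $s$. Given $(p,i,y)\in M\times[T]\times L'$, put $x=s+c^++y$ and $p'=p+i\lambda v-y$. Then $x\le p+c_i$ if and only if $s\le p'$, and

$$h(p)+w\cdot(x-p)=h(p)+i\lambda\,(w\cdot v)+w\cdot(s-p')+w\cdot c^+. \tag{8}$$

So the right side of (5) is the maximum of (8) over the triples with $x\le p+c_i$. For each such triple, (2) and (7) show that (8) is at most $E^-[M,h](x)$. This proves "$\ge$" in (5).

For "$\le$", take $y\in L'$ and write $x=s+c^++y$ as $p+t$, with $p\in M$ and $t\in D_\lambda$. By (7), we must bound $h(p)+w\cdot t$. There are two cases.

1. Suppose that $t\in\lambda(c+iv)+[\lambda]^d$ for some $i\in[T]$. Then $x\le p+c_i$, so $h(p)+w\cdot t$ is one of the values (8) in the maximum.

2. Otherwise, $u\cdot t\le u\cdot c^+-\lambda$, and hence $w\cdot t\le w\cdot c^+-3H\lambda+H$. Since $\rho(M')<\lambda$, there is $p'\in M'$ with $p'\ge s$ and $u\cdot(p'-s)\le\lambda-1$. As $\lambda-1\le\rho(M)\le H$, we get $w\cdot(p'-s)\le3H\lambda-2H$. The right side of (5) is thus at least
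$$h^+(p')+w\cdot c^+-3H\lambda+2H\ \ge\ h^+(p')+H+w\cdot t\ \ge\ h(p)+w\cdot t.$$

This proves (5). Concerning $h$, the argument used only that the numbers $h(p)+i\lambda(w\cdot v)$ lie in an interval of length $H$. It therefore also applies to $\tilde h$, with $-v$ in place of $v$ and $c+(T-1)v$ in place of $c$. Reflecting the resulting identity by (3) gives (6). □

### 5.3 Nesting the tiles

**Proof of Theorem 5.1:** We proceed in four steps.

*Step 1: Odd coefficients.* Let $B\ge2$ be the least power of two exceeding $\sum_i(T_i-1)$. Let $n=2^\gamma$, where $\gamma$ is the least odd number with $2^\gamma>B(1+|t|+\sum_i|a_i|T_i)$. Put $\alpha_i=Ba_i-1$, which is odd, and $z_0=Bt$. Then

$$z_0-\sum_i\alpha_ix_i=B\Big(t-\sum_ia_ix_i\Big)+\sum_ix_i.$$

So the equation in (4) holds if and only if

$$\Big(z_0-\sum_i\alpha_ix_i\Big)\bmod n<B. \tag{9}$$

Let $g=\gamma$ in case (a) and $g=1$ in case (b), and let $K=g+r$. Renumber the variables, with their $T_i$ and $\alpha_i$, from the inside as $x_g,\ldots,x_{K-1}$. Since $g$ is odd, $x_j$ is existential exactly when $j$ is odd.

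*Step 2: The lattices.* We use $K$ stages. A stage $j\ge g$ simulates $x_j$, and the stages $j<g$ read the residue in (9). Each stage has a $T_j$-lattice $R_j$:

- In case (a), let $R_j=\Lambda_5$ for $j\ge g$. For $j<g$, let $R_j=\Lambda_7$, $T_j=2$ and $\alpha_j=2^{g-1-j}$.
- In case (b), let $T_0=n$ and $\alpha_0=1$, and let $R_j=\Omega_{T_j}$ for all $j<K$.

Put $R_K=\Gamma$ and $T_K=\lambda_K=1$. Let $N_j=[\Gamma:R_j]$, so that $N_j\Gamma\subseteq R_j$. Note that $N_j$ is odd for $j\ge g$. For $j=K-1,\ldots,0$, choose an integer $\kappa_j$ with $8T_{j+1}\le\kappa_j<8T_{j+1}+n$ such that

$$\lambda_j:=\kappa_jN_{j+1}\lambda_{j+1}\equiv\alpha_j\pmod n.$$

This is possible because $N_{j+1}\lambda_{j+1}$ is odd if $j+1\ge g$, and is congruent to $5\alpha_j$ otherwise. Let $M_j=\lambda_jR_j$. For $j<K$, we have

$$M_j\subseteq\lambda_j\Gamma\subseteq M_{j+1},\qquad\rho(M_{j+1})<\lambda_j,\qquad\sum_{i>j}(T_i-1)\lambda_i<\lambda_j. \tag{10}$$

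The second relation follows from Lemma 5.1 and $\rho(\Gamma)\le1$. The third follows by downward induction from $\lambda_j\ge T_{j+1}\lambda_{j+1}$.

Our instance of (1) has blocks $0,\ldots,K$, with

$$L_j=\{p\in M_j:\varphi(p)\equiv0 \bmod n\},\qquad w=3Hu+e,\qquad H=7\sum_{j<K}T_j\lambda_j.$$

Each stage adds polynomially many bits to the scale, so these data can be computed in polynomial time.

*Step 3: The value functions.* Let $G_j\subseteq\mathbb Z_n$ be the image of $M_j$ under $\varphi$. For $j\ge g$, we have $G_j=\mathbb Z_n$, because $N_j\lambda_j$ is odd. For $j<g$, Lemma 5.1 gives $G_j=T_j\alpha_j\mathbb Z_n$. In that case, $G_{j+1}=\alpha_j\mathbb Z_n$ is the disjoint union of the cosets $G_j+i\alpha_j$, $i\in[T_j]$.

In particular, $G_0=\{0\}$ and $L_0=M_0$. Moreover, $M_{j+1}=M_j+[T_j]\lambda_jv+L_{j+1}$ for every $j<K$.

Define $f_j:G_j\to\mathbb Z$ by $f_0(0)=0$ and

$$f_{j+1}(z)=\operatorname{opt}\{f_j(z-i\alpha_j)+i\lambda_j:\ i\in[T_j],\ z-i\alpha_j\in G_j\}, \tag{11}$$

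where opt is max for even $j$ and min for odd $j$. All numbers in (11) lie between $0$ and $H$. Thus Lemma 5.2 applies at every stage, and induction gives

$$F_j(s+o_j)=E^{\mp}[M_j,f_j\circ\varphi](s)+w\cdot o_j,$$

with the sign $-$ for even $j$ and $+$ for odd $j$. Here $o_0=0$, and $o_{j+1}-o_j$ is the vector $c^+$ ($j$ even) or $c^-$ ($j$ odd) of stage $j$.

Now take $j=K$ and $s=z_0v\in\Gamma=M_K$. The envelope is attained at $p=s$, since any other admissible $p$ changes $w\cdot(s-p)$ unfavorably by at least $3H$. Hence

$$F_K(z_0v+o_K)=f_K(z_0)+w\cdot o_K.$$

*Step 4: The threshold.* For $j<g$, exactly one $i$ is admissible in (11). Thus, if $z\in[n]$ has the expansion $z=\sum_{j<g}x_j\alpha_j$ with digits $x_j\in[T_j]$, then $f_g(z)=\sum_{j<g}x_j\lambda_j$.

It follows that $f_K(z_0)$ is the value of the following game. The players choose $x_{K-1},\ldots,x_g$ as in (4). Then $x_0,\ldots,x_{g-1}$ are set to the digits of the residue in (9), most significant first. The existential player minimizes the payoff $\sum_{j<K}x_j\lambda_j$, and the universal player maximizes it.

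By (10), payoffs are ordered lexicographically by $(x_0,\ldots,x_{K-1})$. So the payoff is less than $f_g(B)$ exactly when (9) holds. Therefore, (4) is equivalent to (1) with

$$s=z_0v+o_K,\qquad\theta=f_g(B)-1+w\cdot o_K.$$

This UQIP has $d+1$ inequalities and $g+r+1$ blocks. □

### 5.4 Complexity of UQIP(3)

**Theorem 5.2** *UQIP(3) is **PSPACE-complete**. Under ETH, it cannot be decided in time $2^{o(k)}$ times a polynomial, where $k$ is the number of blocks.*

**Proof:** Membership follows from Corollary 3.1. For hardness, take a Q3SAT instance with $\nu$ variables and $\mu$ clauses. We transform it as follows.

1. Let the variables range over $\{0,1\}$, and write a negated variable $x$ as $1-x$.
2. Replace the $i$th clause $(l_1,l_2,l_3)$ by the equation $l_1+l_2+l_3-s_i-s_i'-1=0$, where $s_i,s_i'\in\{0,1\}$ are new innermost existential variables.
3. Multiply the $i$th equation by $4^i$ and add the equations. Each left side has absolute value at most 3, so the sum vanishes only if all of them do.
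4. Insert variables with coefficient zero to make the quantifiers alternate.

The result is a sentence (4) with every $T_i=2$. Theorem 5.1(a) turns it into a UQIP(3) with $O(\nu+\mu)$ blocks. This proves hardness. The second claim follows because, under ETH, 3SAT has no algorithm running in time $2^{o(\nu+\mu)}$ (Impagliazzo et al., 2001). □

## 6 Bounded and partially bounded variants

Bounds in the quantifier string lower the threshold by one. We do not count these bounds as inequalities. Existential variables still range over $\mathbb Z$.

**Theorem 6.1** *QIP and PQIP are in **P** with one inequality and **PSPACE-hard** with two.*

**Proof:** With one inequality, consider the innermost variable with a non-zero coefficient. If it is existential, the sentence is true. If it is universal, substitute its worst value and repeat. If there is no worst value, the sentence is false.

For hardness, take a sentence (4) with every $T_i=2$. We exchange the roles of the players. Let $p_1,\ldots,p_r$ be the first $r$ odd primes. Replace $x_i$ by universal variables $y_{ij}$, $j\in[p_i]$, ranging over $\{0,1\}$ for QIP and over $\mathbb N$ for PQIP. If $Q_i=\forall$, precede them by an existential variable $z_i$. Consider the conditions

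$$\sum_jy_{ij}=1\ \text{ for all } i,\qquad\sum_ia_iy_{i0}=t,\qquad\sum_jj\,y_{ij}\equiv z_i \bmod p_i\ \text{ if }Q_i=\forall. \tag{12}$$

Read $y_{i0}$ as $x_i$. When $Q_i=\forall$, its value is dictated by $z_i$. So the universal player can enforce (12) exactly when (4) is true.

Let $S=\sum_{i,j}y_{ij}$. When $S\le r$, all left sides in (12) are bounded. The equations can then be combined into one, as in the proof of Theorem 5.2, and replaced by a congruence modulo a large power of two. By the Chinese remainder theorem, we can compute an affine integer form $\sigma$ and a modulus $N$ such that (12) holds if and only if $S\le r$ and $\sigma\equiv0\pmod N$.

End the program with

$$\exists x\qquad\sigma-Nx\le N-1,\qquad(r+1)(\sigma-Nx)+S\ge r+1.$$

The best choice of $x$ makes $\sigma-Nx=\sigma\bmod N$. Hence the existential player loses exactly when (12) holds. The program is therefore true if and only if (4) is false, and **PSPACE** is closed under complement. □

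## 7 UQIP and the PH

By Theorem 4.2, UQIP(3) is in **P** for every fixed number of blocks. We now show that a fourth inequality gives hardness at every level of the **PH**.

The next lemma adapts the construction of Nguyen and Pak (2017), using Hirzebruch–Jung continued fractions (Fulton, 1993). It concerns five inequalities in $x_1,x_2,x_3$ with a parameter $y$:

$$1\le x_1\le y-1,\quad qx_2\le px_1,\quad qx_3\le p(y-x_1),\quad py-q(x_2+x_3)\le q-1. \tag{13}$$

**Lemma 7.1** *Suppose we are given $M\ge2$ and a list of arithmetic progressions, each specified by its first term, difference and length. Suppose that all terms are units modulo $M$. In polynomial time, one can compute $p\ge0$ and $q\ge1$ with the following property. The integers $y\ge1$ for which (13) has no integer solution are at most $q$, and their residues modulo $M$ are exactly $1$ and the given terms. Moreover, every integer solution of (13) is non-negative.*

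**Proof:** Let $z_0=0$ and $z_1=1$, and let $z_2,\ldots,z_r$ list the terms, one progression after another. For $1\le i<r$, choose $b_i\in\{2,\ldots,M+1\}$ with $b_iz_i\equiv z_{i-1}+z_{i+1}\pmod M$. Define

$$\omega_0=(0,-1),\qquad\omega_1=(1,0),\qquad\omega_{i+1}=b_i\omega_i-\omega_{i-1},\qquad(q,p)=\omega_r.$$

The first coordinate $y_i$ of $\omega_i$ is congruent to $z_i$. In the interior of a progression $b_i=2$, so the $\omega_i$ advance by a constant vector. Hence $\omega_r$ can be computed in polynomial time, although $r$ may be exponential.

Since $b_i\ge2$, every linear form $f$ with $f(\omega_i)\ge0$ satisfies

$$f(\omega_{i-1})+f(\omega_{i+1})\ge2f(\omega_i). \tag{14}$$

In particular, the $y_i$ increase strictly. Also, $\det(\omega_{i-1},\omega_i)=1$ for all $i$. So $p\ge0$, and the $\omega_i$ divide the cone $C=\{(y,x):y\ge0,\ qx\le py\}$ into unimodular cones. Every integer point of $C$ is therefore a sum of vectors $\omega_i$.

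By (14), the form with $f(\omega_{i-1})=f(\omega_i)=1$ is at least 1 on all these vectors. Hence $\omega_i$ is not a sum of two non-zero integer points of $C$.

For $y\ge1$, call $(y,\lfloor py/q\rfloor)$ the *top point* over $y$. System (13) says that this point is the sum of the points $(x_1,x_2)$ and $(y-x_1,x_3)$ of $C$, both with positive first coordinate. Both summands must then be top points, so $x_2,x_3\ge0$.

The top point over $y_i$ is $\omega_i$, since otherwise $\omega_i=(\omega_i-\omega_0)+\omega_0$ would be a decomposition in $C$. So (13) has no solution for $y=y_i$. For any other $y\ge1$, the top point is a sum of two non-zero integer points of $C$. Neither has first coordinate zero, since the other would then lie above the top point. Thus (13) has a solution. □

**Theorem 7.1** *Fix $\ell\ge1$.*

*(a) UQIP(4) with $\ell+16$ blocks is hard for level $\ell$ of the **PH**.*

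*(b) For fixed $m\ge6$, UQIP($m$) with $\ell+2$ blocks, the innermost existential, is complete for level $\ell$.*

**Proof:** Q3SAT with $\ell$ blocks, the last existential, is complete for level $\ell$ (Stockmeyer, 1977). We encode assignments by residues, as in (Stockmeyer and Meyer, 1973). Assign the first odd primes to the Boolean variables. An integer $\zeta$ makes a variable true if the prime of that variable divides $\zeta$.

Let $P_j$ be the product of the primes of the $j$th block from the outside, and let $P=P_1\cdots P_\ell$. Put

$$\zeta=z_1+P_1z_2+\cdots+P_1\cdots P_{\ell-1}z_\ell,$$

and quantify $z_j$ like block $j$. Whether $z_j$ ranges over $\mathbb Z$ or over $[P_j]$, it sets the variables of block $j$ freely and leaves the earlier blocks unchanged.

Let $M=P^2$ and $\eta=P\zeta+P-1$. Modulo $M$, the number $\eta$ is a unit other than 1, and it determines $\zeta\bmod P$. The values of $\zeta$ that falsify a clause form polynomially many residue classes modulo the product of its primes. Each class gives an arithmetic progression of values of $\eta$ modulo $M$.

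Apply Lemma 7.1 to these progressions. If $\zeta$ satisfies all clauses, then (13) is solvable for every $y\ge1$ with $y\equiv\eta\pmod M$. Otherwise, it is unsolvable for some such $y\le q$.

(a) Let $z_j\in[P_j]$, so that $2\le\eta<M$. Append $\forall t\in[2q+1]$, put $y=\eta+Mt$, and require (13) to be solvable. Substitute $x_1=1+x_1'$ and add slack variables to the four remaining inequalities. This gives four equations in seven non-negative existential variables. In every solution, these variables are less than the odd number $2(p+1)M(2q+1)+1$, which we take as their range.

All variables are now bounded, so the four equations can be combined into one. Separate the seven variables by six universal variables with range $[1]$. We obtain a sentence (4) with $\ell+14$ variables and odd ranges, and Theorem 5.1(b) applies.

(b) Let the $z_j$ range over $\mathbb Z$, and append $\forall t\ \exists t',x_1,x_2,x_3$. The six inequalities are (13) and $y\le Mq$, where $y$ abbreviates $\eta+Mt+Mqt'$. They force $y$ to be the representative of $\eta+Mt$ modulo $Mq$ in $\{1,\ldots,Mq\}$. As $t$ varies, this representative runs through all numbers in that range congruent to $\eta$ modulo $M$. This proves hardness, and Corollary 3.1 gives membership. □

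## 8 Conclusion

We have shown that three inequalities make UQIP **PSPACE-complete** and that four make it **NP-hard** for a fixed number of blocks. In both cases, one inequality fewer gives a problem in **P**. For QIP and PQIP, **PSPACE-hardness** begins at two inequalities.

Our classification is not exact for four or five inequalities and a fixed number $k$ of blocks. These problems lie in level $k-2$ for $k\ge3$, but we have shown hardness only for level $k-16$, when $k\ge17$. In particular, we do not know whether $\exists\forall\exists$ sentences with four or five inequalities are **NP-hard**.

## A Proof of Lemma 3.1

Let $b$ be the right-hand side, and let $L_j\subseteq\mathbb Z^m$ be generated by the columns of blocks $0,\ldots,j$. Let $V_j$ be the real span of $L_j$. Put $S_{-1}=\mathbb N^m$ and

$$S_j=S_{j-1}+L_j\quad(j\text{ even}),\qquad S_j=\{s:s+L_j\subseteq S_{j-1}\}\quad(j\text{ odd}).$$

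By induction, $S_j$ is invariant under $L_j$ and is the set of slack vectors from which the existential player wins when blocks $j,\ldots,0$ remain. Also, $S_j\subseteq S_{-1}+V_j$. The UQIP holds if and only if $b\in S_{k-1}$.

*Step 1: Removing degenerate blocks.* Take the least $j$, if there is one, such that either $j$ is odd and $V_j\ne V_{j-1}$, or $L_j$ contains a non-zero vector $g\ge0$. It can be found by linear programming.

In the first case, the cone $\mathbb R^m_{\ge0}+V_{j-1}$ has lineality space $V_{j-1}$, by the minimality of $j$. It therefore contains no coset of $L_j$. So $S_j$ is empty and the UQIP is false.

Otherwise, $j$ is even, and we delete the rows in the support of $g$. To justify this, note that each universal block $i<j$ can be restricted to finitely many representatives of $L_i/L_{i-1}$. A strategy that satisfies the remaining rows then produces finitely many plays from block $j$ onwards. Adding a large multiple of $g$ in block $j$ satisfies the deleted rows in all these plays.

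Repeat this step at most $m$ times, and let $m$ now denote the number of rows left. If $m\le1$, no non-zero column remains and the sentence is decided directly.

*Step 2: Passing to a hyperplane.* Now $V_{k-1}$ contains no non-zero non-negative vector. By Stiemke's theorem of the alternative, it is orthogonal to a positive integer vector $w$, which linear programming finds. Put $\theta=w\cdot b$. If $\theta<0$, the UQIP is false. Otherwise, since all moves preserve $w\cdot s$, we may replace $S_{-1}$ by the finite set $\Delta=\{s\in\mathbb N^m:w\cdot s=\theta\}$.

*Step 3: Raising the rank.* Let $W=\{s\in\mathbb Z^m:w\cdot s=0\}$ and $Z=(\Delta\cup\{b\})-\Delta$. Choose integer matrices $C_j$ with kernel $V_j$. Choose $N$, of polynomial size, divisible by every index $[V_j\cap\mathbb Z^m:L_j]$ and larger than $\|C_jz\|_\infty$ for all $j$ and all $z\in Z$. Then

$$(Z+V_j)\cap NW\subseteq L_j. \tag{15}$$

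Indeed, if $\kappa$ is in the left side, then $C_j\kappa$ is divisible by $N$ and has norm less than $N$. So $C_j\kappa=0$, and $\kappa\in N(V_j\cap\mathbb Z^m)\subseteq L_j$.

We claim that replacing every $L_j$ by $L_j+NW$ replaces $S_j$ by $S_j+NW$ for all $j\ge0$. The induction step is immediate for even $j$. For odd $j$, suppose that $s+L_j\subseteq S_{j-1}+NW$. If $s+L_j$ meets both $S_{j-1}+\kappa$ and $S_{j-1}+\kappa'$, with $\kappa,\kappa'\in NW$, then $\kappa-\kappa'\in Z+V_{j-1}$, because $V_j=V_{j-1}$. By (15), the two translates coincide. Thus $s+L_j$ lies in a single translate, and $s\in S_j+NW$. The converse inclusion is clear.

By (15) again, $b\in S_{k-1}+NW$ if and only if $b\in S_{k-1}$. So the replacement preserves the truth value.

Finally, drop the last coordinate. The lattices become full-rank sublattices of $\mathbb Z^{m-1}$, and the condition $s_m\ge0$ becomes $\sum_{i<m}w_is_i\le\theta$. This is the form (1). □

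## References

E. Bach, F. Eisenbrand, T. Rothvoss, and R. Weismantel. Forall-exist statements in pseudopolynomial time. arXiv:2311.07214, 2023.

D. Chistikov and C. Haase. On the complexity of quantified integer programming. In *ICALP 2017*, LIPIcs 80, pages 94:1–94:13, 2017.

F. Eisenbrand and G. Shmonin. Parametric integer programming in fixed dimension. *Mathematics of Operations Research*, 33(4):839–850, 2008.

R. Fröberg, C. Gottlieb, and R. Häggkvist. On numerical semigroups. *Semigroup Forum*, 35:63–83, 1987.

W. Fulton. *Introduction to Toric Varieties*. Princeton University Press, 1993.

R.E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2:451–558, 1969.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

R. Kannan. Test sets for integer programs, ∀∃ sentences. *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, 1:39–47, 1990.

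H.W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

D. Nguyen and I. Pak. Short Presburger arithmetic is hard. In *FOCS 2017*, pages 37–48, 2017. arXiv:1708.08179.

L.J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1977.

L.J. Stockmeyer and A.R. Meyer. Word problems requiring exponential time. In *STOC 1973*, pages 1–9, 1973.

S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 369:211–229, 2006.

P. Wojciechowski, K. Subramani, and P. Eirinakis. On the computational complexities of Quantified Integer Programming variants. In *ISAIM 2016*, 2016.

C.K. Wong and D. Coppersmith. A combinatorial problem related to multimodule memory organizations. *Journal of the ACM*, 21(3):392–402, 1974.
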